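# The Sample–Communication Frontier of Stochastic Multi-Rate Control with a Noisy, Amplitude-Limited Consensus Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hong, Dhople and Elia (2022) describe distributed stochastic optimization by two noisy feedback loops sampled at different rates, and bound the error by a separate term for each noise. We determine how the two loops trade off when signals have bounded amplitude and each of $N$ agents observes only its own noisy output of a Laplacian consensus controller. The local losses are $L$-smooth, nonconvex and bounded below, with average initial gap $\Delta$. Gradient samples are independent and unbiased, with effective variance $\sigma^2$. With $K=L\Delta/\epsilon$, we reach an $\epsilon$-stationary point with constant probability from any $S\gtrsim K(1+\sigma^2/(N\epsilon))$ samples per agent and

$$T=\tilde O\Big(K\Big[\lambda^{-1/2}+\Omega\min\{N,K\}+\Omega\Big(\frac{K\sigma^2}{S\epsilon}\Big)^2\Big]\Big)$$

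communication rounds. Here $\lambda$ is the spectral gap and $\Omega$ is the additive noise-to-signal ratio of the slowest mode. In high dimension, both requirements are necessary for every randomized algorithm, up to logarithmic factors in $T$. The lower bound is a worst case over networks with $N\ge\lambda^{-1/2}$ and over zero-mean loop noise that may be correlated across agents and depend on the past.

The last term couples the two noises. For equal sampling rates and fixed problem constants, it produces a $t^{-3/5}$ phase and delays linear speedup until $t=\tilde\Theta(N^5)$. The upper bound also allows multiplicative loop noise and small gradient bias.

## 1. Introduction

A distributed learning algorithm alternates between local gradient computation and exchanges with neighbors. Zhang et al. (2022) represent these as a local computation feedback loop (LCFL) and a global consensus feedback loop (GCFL). Decentralized training, federated learning and multi-step gossip then correspond to different ratios of the two sampling intervals.

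Their Theorem 1 assumes that the deterministic system decreases an energy $\mathcal E$. For unbiased controllers, it bounds the expected stationarity gap of the stochastic system by

$$\frac{\mathcal E^0+(1+\frac{L}{2N})\sum_{r<t}\big[(\eta_g^r)^2\sigma_g^2+(\eta_\ell^r)^2\sigma_\ell^2\big]}{\sum_{r<t}\gamma'(r)}.\tag{1}$$

Here $\eta_g,\eta_\ell$ are the loop gains, $\sigma_g^2,\sigma_\ell^2$ are the additive variances, and $\gamma'$ is a descent coefficient that must be supplied for each system.

### 1.1. Design Considerations and Challenges

Three matters are left open by (1).

**Noise in the Consensus Loop.** If $\gamma'(r)=O(\eta_g^r)$, then by Cauchy–Schwarz (1) is at least of order $\sigma_g\sqrt{\mathcal E^0/t}$, even with exact gradients. The best explicit rate we know for heterogeneous nonconvex stochastic problems with persistent communication noise is $O(t^{-1/3})$ (Liu et al., 2025).

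**Dependence on the Network.** Nearly optimal rates in $N$ and $\lambda$ are known for a noiseless GCFL (Lu & De Sa, 2021; Yuan et al., 2022). We know of no counterpart when agents receive only a noisy weighted sum of their neighbors' signals.

**Choice of Sampling Rates.** With a noiseless GCFL, the best sample and communication complexities are attained together, up to logarithms. The additive form of (1) does not reveal whether this remains true when both loops are noisy.

These points lead to one question: *which pairs of sample and communication budgets suffice for a given accuracy?*

### 1.2. Contributions of this work

We answer the question, in the worst case and up to logarithms, for amplitude-limited signals. Some such limit is needed, since agents could otherwise remove additive noise by amplifying their signals.

**1) An Explicit Guarantee.** Theorem 1 constructs a controller with the complexity stated in the abstract. It uses the variance conditions of Zhang et al. (2022), with Laplacian weights and independent stochastic gradients. It needs no assumed descent property and no uniform bound on heterogeneity.

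**2) A Matching Frontier.** Theorem 2 proves the corresponding lower bound for all randomized controllers in high dimension. The bounds match when $N\ge\lambda^{-1/2}$ and the multiplicative loop noise does not dominate the additive noise. In general the two budgets cannot be minimized together: where the last term dominates, halving $S$ multiplies the required $T$ by four.

**3) Optimal Rates for Every Sampling Pattern.** Under the same conditions, Corollary 1 gives the optimal running time for arbitrary sampling intervals.

Appendix A discusses related work and the origins of our techniques.

## 2. Preliminaries

Agents $i\in[N]$, with $N\ge2$, minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$ from a common point $x^0$. Let $R=\mathbb 1\mathbb 1^T/N$. For a stacked vector $\mathbf a=[a_1;\dots;a_N]$, write

$$\bar a=\frac1N\sum_i a_i,\qquad |\mathbf a|^2=\frac1N\sum_i\|a_i\|^2.$$

For a real random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides powers of $\log(2+N+d+K+1/\lambda+1/L)$. In the averaging lemmas it also hides logarithms of the accuracy, confidence and field-size parameters.

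**A 1 (Network)** *$W$ is symmetric with nonpositive off-diagonal entries, and $\lambda(I-R)\preceq W\preceq I-R$ for some $\lambda\in(0,1]$.*

**A 2 (Lipschitz gradient)** *Each $\nabla f_i$ is $L$-Lipschitz.*

**A 3 (Lower bounded functions)** *With $\underline f=\frac1N\sum_i\inf f_i$, we have $f(x^0)-\underline f\le\Delta$.*

A1 is property PD1 of Zhang et al. (2022) for a weighted Laplacian, with $C_g=\lambda^2$. A2 and A3 give the standard inequality

$$\frac1N\sum_i\|\nabla f_i(x)\|^2\le2L\,(f(x)-\underline f).\tag{2}$$

**Definition 1 (Stationarity gaps)**

$$\mathrm{Gap}(\mathbf x)=\|\nabla f(\bar x)\|^2+\|(I-R)\mathbf x\|^2,\qquad \mathrm{gap}(\mathbf x)=\|\nabla f(\bar x)\|^2+L^2|(I-R)\mathbf x|^2.$$

The first is the measure of Zhang et al. (2022). The second averages the consensus error over the agents.

## 3. System Description

### 3.1. Multi-Rate Controllers

A *controller* follows a fixed schedule of $S$ local instants and $T$ global instants.

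- **(LCFL).** At a local instant, each agent chooses a point $x$ and receives a stochastic gradient $\tilde\nabla f_i(x)$.
- **(GCFL).** At a global instant, each agent chooses a signal $y_i\in\mathbb R^d$ and receives the $i$th block of $W\mathbf y+\mathbf w$, where $\mathbf w$ is noise.

An agent's choices and its output $\hat x_i$ are arbitrary measurable functions of its own observations. Agents know the constants in the assumptions and may draw shared random numbers.

**P 1 (Bounded Amplitude)** *Every signal satisfies $\|y_i\|^2\le P$.*

P1 restricts the controller only. The iterates are unconstrained, and any $P>0$ is allowed.

In a periodic schedule, local and global instants occur at the positive multiples of $\tau_\ell$ and $\tau_g$. Cases I, II and III of Zhang et al. (2022) are $\tau_g=\tau_\ell$, $\tau_g>\tau_\ell$ and $\tau_g<\tau_\ell$.

### 3.2. System Stochasticity

Let $\mathbb E_t$ denote expectation given the entire past and the current inputs.

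**P 2 (Consensus Noise)** *$\mathbb E_t\mathbf w=0$ and $\mathbb E_t\|\mathbf w\|^2\le B_g\|W\mathbf y\|^2+\sigma_g^2$.*

**P 3 (Gradient Noise)** *Each gradient query uses fresh randomness, independent across agents and instants. With $G_i(x)=\mathbb E\tilde\nabla f_i(x)$,*

$$\|G_i(x)-\nabla f_i(x)\|\le\beta,\qquad \mathbb E\|\tilde\nabla f_i(x)-G_i(x)\|^2\le B_\ell\|G_i(x)\|^2+\sigma_\ell^2.$$

The variance bounds are those of PS2 in Zhang et al. (2022), and their PS1(A) is the case $\beta=0$. If the gradient estimator satisfies their biased condition PS1(B), divide it by $2C_2$. Expanding the square then gives $\beta^2\le C_1/(4C_2^2)+\sigma_G^2/C_2$ in their notation.

The results depend on

$$K=\frac{L\Delta}{\epsilon},\quad \sigma^2=\sigma_\ell^2+B_\ell L\Delta,\quad m=\frac{K\sigma^2}{S\epsilon},\quad \Omega=\frac{\sigma_g^2}{\lambda^2NP},\quad \Omega_+=\Omega+\frac{B_g}{\lambda^2}.$$

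Informally, $m$ is the number of agents whose samples must be pooled to obtain one useful gradient.

## 4. Convergence Analysis

We first turn the GCFL into a module that computes averages.

**Lemma 1** *Assume A1 and P2, and let $0<\delta\le r$ and $0<\zeta<1/2$. There is a routine $\mathrm{Mean}(\cdot\,;r,\delta)$ that obeys P1 and uses*

$$\tilde O\big(\lambda^{-1/2}+\Omega_+\min\{N,r/\delta\}^2\big)$$

*global instants. On inputs with $\|a_i\|\le r$, its outputs always satisfy $\|\hat a_i\|\le r$. Given the past, $|\hat{\mathbf a}-R\mathbf a|\le\delta$ with probability at least $1-\zeta$.*

Small inputs are cheap to average, which favors transmitting increments. To keep their errors from accumulating, we arrange the increments dyadically. Set

$$\kappa=\sqrt\epsilon/200,\qquad h=\kappa/L,$$

and let $H=2^J$ be the least power of two with $H\kappa^2\ge L\Delta$. Further set

$$\Lambda=J+1,\quad b=\frac{S}{6H},\quad V=\frac{182\sigma^2}{b},\quad \mu=\frac{4V}{\kappa},\quad r_j=(2^j+2)\kappa+2\mu.$$

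For $1\le k\le H$, let $2^{j(k)}$ be the largest power of two dividing $k$, and let $\pi(k)=k-2^{j(k)}$. We call $j(k)$ the *level* of $k$. Put $j(0)=J$ and $\mathbf g^{\pi(0)}=\mathbf v^{\pi(0)}=0$.

Starting from $x_i^0=x^0$, the controller performs, for $k=0,\dots,H-1$,

$$\begin{aligned}
g_i^k&=\text{average of }\lceil b\,2^{j(k)/2}\rceil\text{ stochastic gradients at }x_i^k,\\
\mathbf v^k&=\mathbf v^{\pi(k)}+\mathrm{Mean}\big(\mathrm{clip}(\mathbf g^k-\mathbf g^{\pi(k)};r_{j(k)});\ r_{j(k)},\ \kappa/\Lambda\big),\\
\mathbf x^{k+1}&=\mathbf x^{\pi(k+1)}+\mathrm{Mean}\big(\mathbf x^k-h\,\mathrm n(\mathbf v^k)-\mathbf x^{\pi(k+1)};\ 2^{j(k+1)}h,\ h/(2\Lambda)\big).
\end{aligned}\tag{3}$$

Here $\mathrm{clip}(\cdot\,;r)$ projects each block onto the ball of radius $r$, and $\mathrm n$ normalizes each block, with $\mathrm n(0)=0$. Every call uses $\zeta=1/(2H^3)$.

**Lemma 2** *Assume A1–A3, P2 and P3. Let $\epsilon>0$, and suppose that for a sufficiently large universal $C$,*

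$$(200\beta)^2\le\epsilon\le L\Delta,\qquad S\ge CK\Big(1+\frac{\sigma^2}{N\epsilon}\Big).\tag{4}$$

*There are an event $\mathcal G$ of probability at least $1-H^{-2}$ and random variables $Y_k\ge0$ with $\|Y_k\|_{L^2}\le\kappa$ such that, on $\mathcal G$ and for all $k<H$,*

$$L|(I-R)\mathbf x^k|\le\kappa/2,\qquad |\mathbf v^k-\mathbb 1\nabla f(\bar x^k)|\le3\kappa+Y_k,\tag{5}$$

$$L\big(f(\bar x^{k+1})-f(\bar x^k)\big)\le-\tfrac34\kappa\|\nabla f(\bar x^k)\|+7\kappa^2+2\kappa Y_k.\tag{6}$$

Summing (6) and counting the instants gives the main guarantee.

**Theorem 1** *Assume A1–A3, P2, P3 and (4). Controller (3) obeys P1 and uses at most $S$ local instants and*

$$T=\tilde O\Big(K\big[\lambda^{-1/2}+\Omega_+\big(\min\{N,K\}+m^2\big)\big]\Big)\tag{7}$$

*global instants.*

**(A)** *For a uniformly drawn $k\in\{0,\dots,H-1\}$, $\mathrm{gap}(\mathbf x^k)\le\epsilon$ with probability at least $9/10$.*

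**(B)** *After $\tilde O(\lambda^{-1/2}+\Omega_+N^2)$ further global instants, the agents hold $\hat{\mathbf x}$ with $\mathbb E\,\mathrm{Gap}(\hat{\mathbf x})\le\epsilon$. For $\epsilon\le L\Delta/N$, this extra cost is absorbed in (7).*

The converse allows arbitrary coding and nonlinear processing.

**Theorem 2** *Let $0<\epsilon\le cL\Delta$ and $d\ge CK\log(KN(S+1))$. Consider a controller that obeys P1 and has $S$ local and $T$ global instants. Suppose that on every instance satisfying A1–A3, P2 and P3 with $\beta=B_g=0$, the average $\bar x$ of its outputs satisfies $\|\nabla f(\bar x)\|^2\le\epsilon$ with probability at least $3/4$. Then*

$$S\ge cK\Big(1+\frac{\sigma^2}{N\epsilon}\Big),\qquad T\ge cK\Big[\min\{N,\lambda^{-1/2}\}+\Omega\big(\min\{N,K\}+m^2\big)\Big].$$

The proofs are in Appendices B and C. We add three comments.

1) The theorems match up to logarithms in $T$ when $N\ge\lambda^{-1/2}$ and $B_g=O(\sigma_g^2/(NP))$. The sample threshold matches up to constants, including its dependence on $B_\ell$. By Markov's inequality, Theorem 2 with $4\epsilon$ in place of $\epsilon$ also applies to the criterion in (B).

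2) Both terms containing $\Omega$ have the same source. A fraction $\varphi$ of the agents can move an average by only $\varphi\sqrt P$, so it needs about $\Omega/\varphi^2$ rounds to be heard. Heterogeneity can place the needed information in a small group. Gradient noise does the same, because only a fraction of about $1/m$ of the agents may discover the next descent direction.

3) These two terms are proved for $W=\lambda(I-R)$, which is the federated controller when $\lambda=1$. The hard noise is shared by the receivers, and its law depends on past gradient randomness. We do not claim these terms for every graph or for independent Gaussian link noise.

## 5. Applications of the Results

### 5.1. The Three Discretization Cases

**Corollary 1** *Assume A1–A3 and P1–P3 with $\beta=0$, $\epsilon\le cL\Delta$, $N\ge\lambda^{-1/2}$ and $B_g=O(\sigma_g^2/(NP))$. For a periodic schedule, the worst-case time needed to reach $\mathrm{gap}\le\epsilon$ with probability $9/10$ is, up to logarithmic factors,*

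$$K\left[\tau_\ell\Big(1+\frac{\sigma^2}{N\epsilon}\Big)+\tau_g\Big(\frac1{\sqrt\lambda}+\Omega\min\{N,K\}\Big)+\Big(\frac{\tau_\ell^2\tau_g\Omega\sigma^4}{\epsilon^2}\Big)^{1/3}\right].\tag{8}$$

*The lower bound requires the dimension condition of Theorem 2.*

*Proof.* By waiting for the next instant of the required kind, (3) runs in time at most $S\tau_\ell+T\tau_g$. Take $S$ to be the larger of the threshold in (4) and $K(\Omega\sigma^4\tau_g/(\epsilon^2\tau_\ell))^{1/3}$, rounded up. This gives the upper bound.

A run of length $t$ has $S\le t/\tau_\ell$ and $T\le t/\tau_g$. Theorem 2 gives the first two terms directly. Its $m^2$ term gives $t/\tau_g\ge cK\Omega(K\sigma^2\tau_\ell/(t\epsilon))^2$, which is the third. ∎

### 5.2. A Case Study: Equal Sampling Rates

For $\tau_\ell=\tau_g=1$, inverting (8) gives the optimal accuracy

$$\sqrt{\frac{L\Delta\sigma^2}{Nt}}+\Big(\frac{L\Delta}{t}\Big)^{3/5}(\Omega\sigma^4)^{1/5}+L\Delta\min\Big\{\frac{N\Omega}{t},\sqrt{\frac\Omega t}\Big\}+\frac{L\Delta}{\sqrt\lambda\,t},$$

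under the same conditions and up to logarithms. With $L=\Delta=\sigma=\lambda=\Omega=1$, there are four phases.

| Horizon | Optimal accuracy |
|---|---|
| $t\le N^2$ | $t^{-1/2}$ |
| $N^2\le t\le N^{5/2}$ | $N/t$ |
| $N^{5/2}\le t\le N^5$ | $t^{-3/5}$ |
| $t\ge N^5$ | $(Nt)^{-1/2}$ |

Linear speedup therefore begins at $t=\tilde\Theta(N^5)$, compared with $\tilde\Theta(N)$ for a noiseless GCFL.

## 6. Conclusion

Under bounded amplitude, consensus noise and gradient noise interact, and the worst-case cost is a trade-off between samples and rounds. We have determined this trade-off up to logarithms, in high dimension and for $N\ge\lambda^{-1/2}$, when the multiplicative loop noise does not dominate. The optimal dependence on a dominant $B_g$ remains open, as does the frontier under an average-power limit.

## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

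Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. *STOC*, 2010.

Ghadimi, S. and Lan, G. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 22, 2012.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

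Jha, S. Fundamental limits of distributed optimization over multiple access channel. arXiv:2310.03371, 2023.

Jha, S. K., Mayekar, P., and Tyagi, H. Fundamental limits of over-the-air optimization: Are analog schemes optimal? arXiv:2109.05222, 2021.

Liu, H., Yau, C.-Y., and Wai, H.-T. Decentralized stochastic optimization over unreliable networks via two-timescales updates. arXiv:2502.08964, 2025.

Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.

Nazer, B. and Gastpar, M. Computation over multiple-access channels. *IEEE Transactions on Information Theory*, 53, 2007.

Nazer, B., Dimakis, A. G., and Gastpar, M. Local interference can accelerate gossip algorithms. *IEEE Journal of Selected Topics in Signal Processing*, 5, 2011.

Reisizadeh, H., Touri, B., and Mohajer, S. DIMIX: Diminishing mixing for sloppy agents. *SIAM Journal on Optimization*, 33, 2023.

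Shah, S. M. and Bollapragada, R. A stochastic gradient tracking algorithm for decentralized optimization with inexact communication. arXiv:2307.14942, 2023.

Sun, H. and Hong, M. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 67, 2019.

Yuan, K., Huang, X., Chen, Y., Zhang, X., Zhang, Y., and Pan, P. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.

Zhang, X., Hong, M., Dhople, S., and Elia, N. A stochastic multi-rate control framework for modeling distributed optimization algorithms. *ICML*, 2022.

## A. Additional Discussions

### A.1. Related Works

Theorem 1 of Zhang et al. (2022) analyzes every system that has an assumed descent property. Our Theorem 1 constructs one controller and proves its descent. Our Theorem 2 applies to every system in their class that accesses the losses through stochastic gradients and obeys P1.

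For noisy communication, Reisizadeh et al. (2023) obtain a nonconvex rate close to $t^{-1/3}$ under bounded heterogeneity. Liu et al. (2025) obtain $O(t^{-1/3})$ without that assumption. They also allow contractive compressors, which we do not treat. Shah & Bollapragada (2023) analyze gradient tracking with inexact communication for strongly convex problems. Jha et al. (2021) and Jha (2023) give lower bounds and nearly optimal schemes for convex, server-based optimization over Gaussian channels.

For $\Omega_+=0$, (7) reduces to the known bound $\tilde O(K/\sqrt\lambda)$ of Lu & De Sa (2021) and Yuan et al. (2022). To our knowledge, the terms $\Omega K\min\{N,K\}$ and $\Omega Km^2$ are new, both as upper and as lower bounds.

### A.2. Origins of the Techniques

The inner solver of Lemma 3 is a constant-step form of accelerated stochastic approximation (Ghadimi & Lan, 2012). Decoding a sum from superposed codewords of one linear code is due to Nazer & Gastpar (2007), and Nazer et al. (2011) applied it to gossip. Dyadic aggregation comes from private counting (Dwork et al., 2010), and Arora et al. (2023) use a tree of gradient differences in nonconvex optimization. Normalization, clipping and median amplification are standard.

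The lower bound uses the chain function, random rotation and soft projection of Carmon et al. (2020), and the Bernoulli oracle of Arjevani et al. (2023). Splitting a chain between two groups follows Arjevani & Shamir (2015) and Sun & Hong (2019). Huang et al. (2022) use unbiased random erasures in compression lower bounds. Our erasure probability depends on the size of the informed group, which is what couples the two loops.

## B. Proofs of the Upper Bound

### B.1. Analog Averaging

**Lemma 3** *Let $\|a_i\|\le r$ and $0<\delta\le r$. In $\tilde O(\lambda^{-1/2}+\Omega_+r^2/\delta^2)$ global instants obeying P1, the agents can compute $\hat{\mathbf a}$ with $\mathbb E|\hat{\mathbf a}-R\mathbf a|^2\le\delta^2$, conditionally on the past.*

*Proof.* Scale so that $r=1$. Let $\mathcal X$ be the product of the $N$ unit balls, and use the inner product associated with $|\cdot|$. For $\mathbf y\in\mathcal X$, transmitting $\sqrt P\,\mathbf y$ and rescaling yields $W\mathbf y+\mathbf w$, with $\mathbb E_t\mathbf w=0$ and $\mathbb E_t|\mathbf w|^2\le\lambda^2\Omega_+$.

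By A1, $I-W$ is a stochastic matrix. Hence so is

$$M=\lambda(\lambda I+W)^{-1}=\frac{\lambda}{1+\lambda}\sum_{l\ge0}\Big(\frac{I-W}{1+\lambda}\Big)^l.$$

Thus $M\mathcal X\subset\mathcal X$. Also $0\preceq M\preceq I$ and $\|M^l-R\|\le2^{-l}$. The point $\mathbf y^\star=M\mathbf a\in\mathcal X$ minimizes

$$\phi(\mathbf y)=\tfrac12\langle\mathbf y,W\mathbf y\rangle+\tfrac\lambda2|\mathbf y-\mathbf a|^2,$$

which is $\lambda$-strongly convex and $2$-smooth.

For $0<\theta\le\sqrt\lambda/2$, start at $\mathbf y=\mathbf z=\mathbf a$ and repeat

$$\mathbf u=\frac{\mathbf y+\theta\mathbf z}{1+\theta},\qquad \mathbf z'=(1-\theta)\mathbf z+\theta\mathbf u,$$

$$\mathbf z^+=\Pi_{\mathcal X}\Big(\mathbf z'-\frac\theta\lambda(\nabla\phi(\mathbf u)+\mathbf w)\Big),\qquad \mathbf y^+=(1-\theta)\mathbf y+\theta\mathbf z^+.$$

All points lie in $\mathcal X$, and the projection acts blockwise. Each step therefore takes one admissible global instant.

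We have $\mathbf y^+-\mathbf u=\theta(\mathbf z^+-\mathbf z')$. Smoothness and strong convexity at $\mathbf u$ give

$$\phi(\mathbf y^+)\le(1-\theta)\phi(\mathbf y)+\theta\phi(\mathbf y^\star)-\tfrac{\theta\lambda}2|\mathbf u-\mathbf y^\star|^2+\theta\langle\nabla\phi(\mathbf u),\mathbf z^+-\mathbf y^\star\rangle+\theta^2|\mathbf z^+-\mathbf z'|^2.$$

The projection, Young's inequality and convexity give, respectively,

$$\theta\langle\nabla\phi(\mathbf u)+\mathbf w,\mathbf z^+-\mathbf y^\star\rangle\le\tfrac\lambda2\big(|\mathbf z'-\mathbf y^\star|^2-|\mathbf z^+-\mathbf y^\star|^2-|\mathbf z^+-\mathbf z'|^2\big),$$

$$-\theta\langle\mathbf w,\mathbf z^+-\mathbf y^\star\rangle\le-\theta\langle\mathbf w,\mathbf z'-\mathbf y^\star\rangle+\tfrac{\theta^2}\lambda|\mathbf w|^2+\tfrac\lambda4|\mathbf z^+-\mathbf z'|^2,$$

$$|\mathbf z'-\mathbf y^\star|^2\le(1-\theta)|\mathbf z-\mathbf y^\star|^2+\theta|\mathbf u-\mathbf y^\star|^2.$$

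So $\mathcal E=\phi(\mathbf y)-\phi(\mathbf y^\star)+\frac\lambda2|\mathbf z-\mathbf y^\star|^2$ satisfies $\mathbb E_t\mathcal E^+\le(1-\theta)\mathcal E+\theta^2\lambda\Omega_+$. Initially $\mathcal E\le1$. After $t$ steps,

$$\mathbb E|\mathbf z-M\mathbf a|^2\le(2/\lambda)e^{-\theta t}+2\theta\Omega_+.$$

Let $l=\lceil\log_2(2/\delta)\rceil$ and $\delta_1=\delta/(2l)$. The right side is at most $\delta_1^2$ for

$$\theta^{-1}=\max\{2/\sqrt\lambda,\ 4\Omega_+/\delta_1^2\},\qquad t=\lceil\theta^{-1}\log(4/(\lambda\delta_1^2))\rceil.$$

Apply this solver $l$ times, each time to the previous output. Since $\|M\|\le1$, the final root-mean-square error is at most $l\delta_1+2^{-l}\le\delta$. ∎

### B.2. Exact Summation

**Lemma 4** *Let $p>3d$ be prime, and let agent $i$ hold $a_i\in\mathbb F_p^d$. In $\tilde O(\lambda^{-1/2}+\Omega_+N^2)$ global instants obeying P1, all agents obtain $\sum_i a_i$ with conditional probability at least $7/8$.*

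*Proof.* Use the Reed–Solomon code over $\mathbb F_p$ of dimension $d$ and length $3d$. It is linear with distance $2d+1$, so it corrects $d$ errors. Writing each symbol with $s=\lceil\log_2p\rceil$ bits turns a codeword into a vector $c_i\in\{0,1\}^{3ds}$.

Split this vector into $3s$ blocks of length $d$. Apply Lemma 3 to each block with $r=\sqrt d$ and $\delta^2=d/(768sN^2)$. One such pass has the stated cost and yields

$$\mathbb E|\hat{\mathbf c}-R\mathbf c|^2\le\frac{d}{256N^2}.\tag{9}$$

*First pass.* Agent $i$ encodes $a_i$ and, after the pass, rounds $N\hat c_i$ to integers. Each entry that differs from the integer vector $\sum_jc_j$ contributes at least $1/(4N^2)$ to $\|\hat c_i-\bar c\|^2$. By (9), the expected fraction of agents with more than $d$ wrong entries is at most $1/64$. With probability at least $15/16$, this fraction is below $1/4$.

Every agent combines the bit sums into symbols modulo $p$ and decodes, taking $0$ if decoding fails. By linearity, those with at most $d$ wrong entries obtain $\sum_ja_j$.

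*Second pass.* Each agent encodes its guess, and the pass is repeated. If more than $3/4$ of the guesses are correct, each entry of $\bar c$ is within $1/4$ of the correct bit. By (9), with probability at least $15/16$ we have $\sum_i\|\hat c_i-\bar c\|^2\le d/16$. Then every agent has at most $d$ entries with error at least $1/4$. Rounding to bits and decoding succeeds at all agents. ∎

### B.3. Proof of Lemma 1

We first obtain error at most $\delta/2$ with probability at least $7/8$. If $r/\delta\le N$, use Lemma 3 with accuracy $\delta/6$ and Markov's inequality.

Otherwise, round every coordinate to a multiple of $\delta/\sqrt d$. This moves each input by at most $\delta/2$. Apply Lemma 4 to the resulting integer vectors, with the least prime

$$p>\max\{3d,\ 2N(r\sqrt d/\delta+1)\}.$$

The integer sums have magnitude below $p/2$, so their residues determine them.

Repeat the procedure $n_1=\lceil32\log(1/\zeta)\rceil$ times. By the Azuma–Hoeffding inequality, at least $3n_1/4$ runs succeed with probability at least $1-\zeta$.

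Each agent takes the coordinatewise median of its outputs. In each coordinate, at least half of the runs have error at least that of the median, and hence so do at least $n_1/4$ successful runs. Summing over coordinates and agents,

$$|\mathrm{median}-R\mathbf a|^2\le\frac4{n_1}\sum_{l\text{ successful}}|\hat{\mathbf a}^{(l)}-R\mathbf a|^2\le\delta^2.$$

Finally, project each block onto the ball of radius $r$. This does not increase the error, because $\bar a$ lies in that ball. ∎

### B.4. Proof of Lemma 2

Note that $L\Delta\le H\kappa^2\le2L\Delta$ and $\Lambda\ge2$. For large $C$, (4) gives $\beta\le\kappa$, $b\ge1$ and $\sqrt{V/N}\le\kappa/28$.

**Step 1: Bounds that always hold.** We show by induction that all inputs to Mean are admissible and that

$$\|x_i^k-x_i^{\pi(k)}\|\le2^{j(k)}h.\tag{10}$$

Iterating $\pi$ from $k-1$ reaches $\pi(k)$ through the levels $0,\dots,j(k)-1$. Hence $\|x_i^{k-1}-x_i^{\pi(k)}\|\le(2^{j(k)}-1)h$. The input defining $\mathbf x^k$ therefore has blocks of norm at most $2^{j(k)}h$, and Lemma 1 gives (10). The inputs defining $\mathbf v^k$ are admissible because they are clipped.

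It follows that $\|x_i^k-x^0\|\le Hh$. Let $\Gamma_k=\frac1N\sum_i\|\nabla f_i(x_i^k)\|^2$. By (2) and A2,

$$\max\big\{\sqrt{\Gamma_k},\ \|\nabla f(x_i^k)\|\big\}\le\sqrt{2L\Delta}+H\kappa\le2H\kappa.\tag{11}$$

**Step 2: Consensus.** Let $\mathcal G$ be the event that all $2H$ calls meet their accuracy. Then $\mathbb P(\mathcal G^c)\le H^{-2}$.

For $k<H$, the set $\mathcal A(k)=\{k,\pi(k),\pi(\pi(k)),\dots,0\}$ has at most $\Lambda$ elements, with distinct levels. On $\mathcal G$, each increment $\mathbf x^l-\mathbf x^{\pi(l)}$ is within $h/(2\Lambda)$ of a consensus vector. Summing these increments proves the first bound in (5). Averaging (3) also gives, on $\mathcal G$,

$$\bar x^{k+1}=\bar x^k-\frac hN\sum_i\mathrm n(v_i^k)+u^k,\qquad\|u^k\|\le h/4.\tag{12}$$

**Step 3: Gradient estimates.** Let $\xi_i^k=g_i^k-G_i(x_i^k)$, and define

$$Z_k=\frac1N\sum_i(\|\xi_i^k\|-\mu)_+,\qquad Y_k=\|\bar\xi^k\|+2\sum_{l\in\mathcal A(k)}Z_l.$$

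For $l\ge1$, (10) gives

$$\|g_i^l-g_i^{\pi(l)}\|\le(2^{j(l)}+2)\kappa+\|\xi_i^l\|+\|\xi_i^{\pi(l)}\|.$$

So clipping changes the average of this difference by at most $Z_l+Z_{\pi(l)}$. For $l=0$, we use (2) and the inequality $(t-a)_+\le t^2/(4a)$. The change is then at most

$$Z_0+\frac1N\sum_i(\|\nabla f_i(x^0)\|-H\kappa)_+\le Z_0+\frac{2L\Delta}{4H\kappa}\le Z_0+\frac\kappa2.$$

The unclipped differences along $\mathcal A(k)$ sum to $\mathbf g^k$. Thus, on $\mathcal G$,

$$|\mathbf v^k-\mathbb 1\bar g^k|\le\kappa+\frac\kappa2+2\sum_{l\in\mathcal A(k)}Z_l,\qquad \|\bar g^k-\nabla f(\bar x^k)\|\le\|\bar\xi^k\|+\beta+\frac\kappa2.$$

Adding these proves the second bound in (5).

**Step 4: Descent.** For all vectors $a,v$, we have $\langle a,\mathrm n(v)\rangle\ge\|a\|-2\|a-v\|$. By smoothness, (5) and (12), on $\mathcal G$,

$$f(\bar x^{k+1})-f(\bar x^k)\le-\tfrac34h\|\nabla f(\bar x^k)\|+2h(3\kappa+Y_k)+\tfrac L2\big(\tfrac54h\big)^2.$$

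Multiplying by $L$ gives (6).

**Step 5: Moments.** If $\sigma=0$, then $Y_k=0$. Otherwise, assume inductively that $\|Y_l\|_{L^2}\le\kappa$ for all $l<k$. Summing (6) gives, for every $l\le k$,

$$\big\|L(f(\bar x^l)-\underline f)\,1_{\mathcal G}\big\|_{L^2}\le10H\kappa^2.$$

On $\mathcal G$, (2) and (5) give $\Gamma_l\le4L(f(\bar x^l)-\underline f)+\kappa^2/2$. Using (11) outside $\mathcal G$,

$$\|\Gamma_l\|_{L^2}\le40H\kappa^2+\kappa^2/2+4H\kappa^2\le90L\Delta.$$

Let $s_l^2=\frac1N\sum_i\mathbb E[\|\xi_i^l\|^2\mid\mathcal F_l]$, where $\mathcal F_l$ is the past just before batch $l$. By P3,

$$s_l^2\le\frac{2B_\ell(\Gamma_l+\kappa^2)+\sigma_\ell^2}{b\,2^{j(l)/2}},\qquad\text{so}\qquad\|s_l^2\|_{L^2}\le V2^{-j(l)/2}.$$

Given $\mathcal F_l$, the $\xi_i^l$ are independent and centered. Hence $\mathbb E\|\bar\xi^l\|^2\le V/N$. Moreover, $Z_l$ has conditional mean at most $s_l^2/(4\mu)$ and conditional variance at most $s_l^2/N$. Therefore

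$$\|Z_l\|_{L^2}\le2^{-j(l)/2}\frac V{4\mu}+2^{-j(l)/4}\sqrt{V/N}.$$

The levels in $\mathcal A(k)$ are distinct. Summing the two geometric series gives

$$\|Y_k\|_{L^2}\le14\sqrt{V/N}+2V/\mu\le\kappa,$$

which closes the induction. ∎

### B.5. Proof of Theorem 1

**Cost.** Among $k=0,\dots,H-1$, level $J$ occurs once and each level $j<J$ occurs $H/2^{j+1}$ times. The number of local instants is at most

$$2b\Big(\sqrt H+\frac H2\sum_{j\ge0}2^{-j/2}\Big)\le6bH=S.$$

Since $\mu/\kappa=O(m)$, a call at level $j$ has $r/\delta=O(\Lambda(2^j+m))$. By Lemma 1,

$$T=\tilde O\Big(\sum_{j=0}^J\frac H{2^j}\big[\lambda^{-1/2}+\Omega_+(\min\{N,2^j\}^2+m^2)\big]\Big).$$

Now $\sum_{j\le J}2^{-j}\min\{N,2^j\}^2=O(\min\{N,H\})$ and $H=\Theta(K)$. This proves (7).

**Part (A).** Let $A=\frac1H\sum_{k<H}\|\nabla f(\bar x^k)\|$. Summing (6) and applying Minkowski's inequality gives

$$\|A\,1_{\mathcal G}\|_{L^2}\le\tfrac43\cdot10\kappa\le14\kappa.$$

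With (5), a uniform index $k$ satisfies $\mathbb E[\sqrt{\mathrm{gap}(\mathbf x^k)}\,1_{\mathcal G}]\le15\kappa$. The failure probability is at most $15/200+H^{-2}<1/10$.

**Part (B).** After the run, draw a uniform agent $\iota$. This agent picks $\hat k$ uniformly among the $H/2$ indices with the smallest $\|v_\iota^k\|$, and sets $x^\dagger=x_\iota^{\hat k}$. Define

$$e_k=\|v_\iota^k-\nabla f(\bar x^k)\|+L\|x_\iota^k-\bar x^k\|.$$

By (5), $\|e_k1_{\mathcal G}\|_{L^2}\le4.5\kappa$. Each index is selected with conditional probability at most $2/H$, so $\|e_{\hat k}1_{\mathcal G}\|_{L^2}\le4.5\sqrt2\,\kappa$. Also $\|v_\iota^{\hat k}\|\le\frac2H\sum_k\|v_\iota^k\|$. Hence

$$\|\nabla f(x^\dagger)\|\le2A+\frac2H\sum_ke_k+e_{\hat k}.$$

Using (11) outside $\mathcal G$, we obtain $\mathbb E\|\nabla f(x^\dagger)\|^2\le(46\kappa)^2$.

To distribute $x^\dagger$, call Mean with input $N(x^\dagger-x^0)$ at agent $\iota$ and zero elsewhere, using

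$$r=NHh,\qquad\delta=\min\{h,\kappa/\sqrt N\},\qquad\zeta=\delta^2/(4r^2).$$

This has the stated cost. Adding $x^0$ to the outputs gives $\hat{\mathbf x}$ with $\mathbb E|\hat{\mathbf x}-\mathbb 1x^\dagger|^2\le2\delta^2$. Therefore

$$\mathbb E\,\mathrm{Gap}(\hat{\mathbf x})\le(46+\sqrt2)^2\kappa^2+2\kappa^2\le\epsilon.\qquad∎$$

## C. Proof of the Lower Bound

### C.1. The Hard Functions

Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. For $z\in\mathbb R^n$, with $z_0:=1$, put

$$F_j(z)=\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j),\qquad F=\sum_{j=1}^nF_j.$$

We use the following facts from Carmon et al. (2020, Lemmas 1–3):

- $\Psi$ and $\Phi$ are smooth with bounded first and second derivatives, and $|F_j|\le12$.
- $\|\nabla F\|\le23\sqrt n$.
- If $|z_n|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jF(z)|>1$.

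Note also that $F_j$ and $\nabla F_j$ vanish when $|z_{j-1}|\le1/2$.

Let $U=[u_1,\dots,u_n]$ have orthonormal columns in $\mathbb R^{d-1}$. Put $r_0=230\sqrt n$ and $\rho(x)=x/\sqrt{1+\|x\|^2/r_0^2}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le4$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $o\in\{0,1\}$ and $(x,s)\in\mathbb R^{d-1}\times\mathbb R$, define

$$h_o(x,s)=\psi(s/r_0)\sum_{j\equiv o\ (\mathrm{mod}\ 2)}F_j(U^T\rho(x))+\frac{\|x\|^2}{20}+\frac14\big(s-2(-1)^or_0\big)^2.$$

**Lemma 5** *Write $z=U^T\rho(x)$.*

1. *Each $h_o$ is $L_0$-smooth for a universal $L_0$, and $\sum_o(h_o(0)-\inf h_o)\le3r_0^2$.*
2. *If $|s|\le r_0$, then $\|\nabla h_o\|\ge100\sqrt n$.*
3. *If $|z_n|<1$, then $\|\nabla(h_0+h_1)\|>1/2$.*

*Proof.* (1) A partial sum of the $F_j$ has value $O(n)$, gradient $O(\sqrt n)$ and a tridiagonal Hessian of norm $O(1)$. The first two derivatives of $\rho$ are $O(1)$ and $O(1/r_0)$. Those of $\psi(s/r_0)$ are $O(1/r_0)$ and $O(1/r_0^2)$. The chain and product rules give a Hessian of norm $O(1)$. Since $F_j(0)\le0$, the two gaps sum to at most $2r_0^2+12n\le3r_0^2$.

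(2) The first term of $h_o$ has $s$-derivative at most $48n/r_0\le\sqrt n$ in magnitude. The last term has $s$-derivative at least $r_0/2=115\sqrt n$ in magnitude.

(3) If $|s|\ge r_0/2$, then $|\partial_s(h_0+h_1)|\ge|s|-\sqrt n>1/2$. Otherwise $\psi=1$. With $a=\sqrt{1+\|x\|^2/r_0^2}$, the gradient in $x$ is

$$\frac1a\Big(I-\frac{\rho\rho^T}{r_0^2}\Big)U\nabla F(z)+\frac x5.$$

If $\|x\|\ge r_0/2$, its norm is at least $23\sqrt n\,(1-2/\sqrt5)>1/2$.

If $\|x\|<r_0/2$, then $a\le\sqrt5/2$ and $|\langle\rho,U\nabla F\rangle|/r_0^2\le1/20$. Take $j$ with $|z_j|<1<|\partial_jF(z)|$. Since $\langle u_j,x\rangle=az_j$, the component along $u_j$ has magnitude at least $\frac{19}{20}\cdot\frac2{\sqrt5}-\frac{\sqrt5}{10}>\frac12$. ∎

Take $x^0=0$ and disjoint groups $\mathcal V_0,\mathcal V_1$ of $\alpha N$ agents each. With $\gamma=2\sqrt\epsilon L_0/(\alpha L)$, set

$$f_i=\frac{2\sqrt\epsilon\,\gamma}{\alpha}\,h_o(\cdot/\gamma)\quad\text{for }i\in\mathcal V_o,\qquad f_i=0\quad\text{for all other }i.$$

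We say that the agents in $\mathcal V_o$ *hold* the terms $F_j$ with $j\equiv o$. By Lemma 5, A2 holds, and A3 holds for $n=\lfloor c_1\alpha K\rfloor$ with a small universal $c_1\le1$. Moreover, $\|\nabla f\|^2>\epsilon$ wherever $|z_n|<1$. Here and below, $(x,s)$ and $z$ refer to the point after division by $\gamma$. Since $K\ge1/c$, all choices of $\alpha$ below give $n\ge2$.

**The gradient oracle.** At a query, let $k=\max\{j\ge0:|z_j|>1/2\}$. Terms $F_j$ with $j\ge k+2$ contribute nothing to the gradient. The oracle draws a fresh coin $\chi\sim\mathrm{Bernoulli}(q)$. It returns $\nabla f_i$ with the contribution of $F_{k+1}$, if the agent holds that term, multiplied by $\chi/q$.

This oracle is unbiased. Its variance vanishes when $f_i=0$ or $|s|\ge r_0$. Otherwise the variance is at most $C\epsilon(1-q)/(\alpha^2q)$, and Lemma 5(2) gives $\|\nabla f_i\|^2\ge\epsilon n$.

So P3 always holds for $q=1$. When $\alpha\ge1/4$, we have $\epsilon n\ge cL\Delta$, and P3 holds for some $q\in(0,1]$ with

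$$q\sigma^2\le C\epsilon.\tag{13}$$

### C.2. What the Agents Can Know

In each instance below, the GCFL returns $\tilde W\mathbf y$ for a possibly random matrix $\tilde W$. Give each agent a counter $c_i$, initially $0$, with these updates:

- At a local instant, $c_i$ increases by one if agent $i$ holds $F_{c_i+1}$ and its coin equals $1$.
- At a global instant, $c_i$ becomes the largest $c_j$ over $j=i$ and all $j$ with $\tilde W_{ij}\ne0$.

The law of $\tilde W$ will depend only on the counters. Thus the counters depend on the schedule, but not on $U$ or on the controller's other choices.

**Lemma 6** *A controller satisfying the hypothesis of Theorem 2 must have $\mathbb P(\max_ic_i=n\text{ at the end})\ge1/2$.*

*Proof.* Draw $U$ uniformly. Condition on all coins, all matrices $\tilde W$ and the controller's random numbers. These are independent of $U$ and fix the counters.

Consider a modified run in which the oracle for agent $i$ uses $k=\max\{0\le j\le c_i:|z_j|>1/2\}$ and omits all terms beyond $F_{k+1}$. Its answer involves $u_{c_i+1}$ only if the counter increases. By induction over the instants, everything agent $i$ has observed in this run is a function of $u_1,\dots,u_{c_i}$, where $c_i$ is its current counter.

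Given these vectors, each $u_j$ with $j>c_i$ is uniform on the unit sphere of a subspace of dimension at least $d-1-n$. Since $\|\rho\|\le r_0$, the spherical cap bound gives, for each query,

$$\mathbb P(|z_j|>1/2)\le2\exp\big(-(d-1-n)/(8r_0^2)\big).$$

If $\max_ic_i<n$ at the end, the same bound applies to $z_n$ at the average output. There are at most $n(NS+1)$ such events. By the assumption on $d$, their union has probability at most $1/4$.

Outside this union, the modified and actual runs coincide, and success requires $\max_ic_i=n$. Averaging the success guarantee over $U$ gives $3/4\le\mathbb P(\max_ic_i=n)+1/4$. ∎

### C.3. The Noisy Consensus Loop

Let $W=\lambda(I-R)$. Put $\underline c=\min_ic_i$, and call $\mathcal I=\{i:c_i>\underline c\}$ the *informed set*. At a global instant with $\mathcal I\ne\emptyset$, draw $\chi'\sim\mathrm{Bernoulli}(p)$ with

$$p=\min\{1,\ (|\mathcal I|/N)^2/\Omega\},$$

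where $p=1$ if $\Omega=0$. Obtain $\tilde W$ by multiplying the entries $W_{ij}$ with $i\notin\mathcal I$ and $j\in\mathcal I$ by $\chi'/p$. If $\mathcal I=\emptyset$, let $\tilde W=W$.

The noise is conditionally centered. By P1,

$$\mathbb E_t\|\mathbf w\|^2\le N\Big(\frac{\lambda|\mathcal I|}N\Big)^2P\,\frac{1-p}p\le\lambda^2NP\,\Omega=\sigma_g^2.$$

So P2 holds with $B_g=0$.

No agent holds two consecutive terms. By induction, all counters lie in $\{\underline c,\underline c+1\}$, and $\mathcal I$ is contained in the group holding $F_{\underline c+1}$. The value $\underline c$ increases exactly when $\mathcal I\neq\emptyset$ and $\chi'=1$, and $\mathcal I$ then becomes empty.

Let $D$ be the total number of increases. Lemma 6 gives $\mathbb ED\ge(n-1)/2\ge n/4$. We now bound $D$ from above.

Each increase needs a local instant since the previous one. It also uses $|\mathcal I|$ successful gradient coins that no other increase uses, and the expected number of successful coins is at most $qNS$. Hence

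$$n/4\le\min\{S,\ qNS\}.\tag{14}$$

Now let $\Omega>0$ and $\varphi>0$. By the same count, the expected number of increases with $|\mathcal I|>\varphi N$ is at most $qS/\varphi$. A global instant with $|\mathcal I|\le\varphi N$ causes an increase with probability at most $\varphi^2/\Omega$. Also $|\mathcal I|\le\alpha N$ always. Therefore

$$\frac n4\le\frac{qS}\varphi+\frac{T\varphi^2}\Omega,\qquad\frac n4\le\frac{T\alpha^2}\Omega.\tag{15}$$

**Large groups with noisy gradients.** Take groups of size $\lceil N/4\rceil$ and $q$ as in (13), so that $n=\Theta(K)$. Then (14) gives $S\ge cK(1+\sigma^2/(N\epsilon))$. Taking $\varphi=8qS/n$ in (15) gives

$$T\ge\frac{\Omega n^3}{512\,q^2S^2}\ge c\,\Omega Km^2.$$

**Small groups with exact gradients.** Take $q=1$ and groups of size $\lceil2N/(c_1K)\rceil$, which is at most $\lceil N/4\rceil$ for large $K$. Then $n\ge2$, $n\ge c_1\alpha K/2$ and $\alpha\le2/(c_1K)+1/N$. The second inequality in (15) gives

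$$T\ge c\,\Omega K/\alpha\ge c\,\Omega K\min\{N,K\}.$$

Both bounds on $T$ are trivial when $\Omega=0$.

### C.4. The Spectral Term

Let $k=\min\{N,\lfloor\lambda^{-1/2}\rfloor\}$. Let $\mathcal L_k$ be the Laplacian of the path on $k$ vertices, whose eigenvalues are $4\sin^2(\pi l/(2k))$ for $0\le l<k$. The matrix $M_k=I-\mathcal L_k/4$ is stochastic and positive semidefinite. Its eigenvalues on $\mathbb 1^\perp$ are at most $1-1/k^2$.

Define $O\in\mathbb R^{N\times k}$ by

$$O_{il}=\sqrt{Nk}\cdot\mathrm{length}\Big(\big[\tfrac{i-1}N,\tfrac iN\big]\cap\big[\tfrac{l-1}k,\tfrac lk\big]\Big).$$

Its entries are inner products between two orthonormal systems in $L^2[0,1]$, so $\|O\|\le1$. Both $O$ and $O^T$ map the normalized all-one vector to the normalized all-one vector. Hence $W=I-OM_kO^T$ satisfies A1. Moreover, $W_{ij}\ne0$ implies $|i-j|\le2N/k+1\le3N/k$.

Let the two groups be the first and the last $\lceil N/4\rceil$ agents. Their indices differ by at least $N/4$, so their graph distance is at least $k/12$. Use $q=1$ and $\tilde W=W$.

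A counter value $j\ge1$ is created only in the group holding $F_j$, and it travels at most one edge per global instant. It must reach the other group before the value $j+1$ first appears. Lemma 6 therefore requires

$$T\ge(n-1)k/12\ge cK\min\{N,\lambda^{-1/2}\}.$$

The controller must succeed on all three families of instances. The largest of the three bounds on $T$ is at least a third of their sum, which proves Theorem 2. ∎
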